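# SHARP RATES AND TRAJECTORIES OF THE PARTIAL REGULARIZATION METHOD FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konnov proved that an equilibrium problem in two variables $(x,y)$ which is uniformly monotone in $y$ can be solved by regularizing $x$ alone. We determine how slowly the unregularized variable can converge when the spaces are Hilbert and the problem is strongly monotone in $y$. Let $r$ be positive and nondecreasing. The inequality $\|y^\varepsilon-y^*\|^2\ge\varepsilon r(\varepsilon)$ holds on all of $(0,1]$ for some problem and some admissible regularizer if and only if $r(\varepsilon)=o(1/\ln\ln(1/\varepsilon))$. We also find the exact conditions for regularizers with a power modulus, for linear regularizers with a given angle, and for potential regularizers. In the last case the trajectories of $y$ are precisely the curves of finite energy. All our examples are convex minimization problems.

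*Mathematics Subject Classification.* 47J20, 65J20, 47H05.

*Key words and phrases.* Equilibrium problems, partial regularization, convergence rates, lower bounds, Hilbert's inequality.

## 1. Introduction

Let $U$ be a closed convex set in a product $X\times Y$ of Banach spaces, with points written as $u=(x,y)$ and $v=(x',y')$. For a bifunction $f$ vanishing on the diagonal of $U\times U$, the equilibrium problem (EP) asks for $u^*\in U$ with

$$f(u^*,v)\ge0\quad\forall v\in U. \tag{1}$$

The partial regularization method of Konnov [1] is a variant of the Browder-Tikhonov method [2]. It replaces (1) by the problem of finding $u^\varepsilon=(x^\varepsilon,y^\varepsilon)\in U$ with

$$f(u^\varepsilon,v)+\varepsilon h(x^\varepsilon,x')\ge0\quad\forall v\in U. \tag{2}$$

The regularizer $h$ is a uniformly monotone bifunction on $X$, and it need not come from a convex function. By Theorem 3.2 of [1], $u^\varepsilon$ converges strongly to a solution $(x^*,y^*)$ if $f$ is uniformly monotone with respect to $y$. No rate is stated there. We ask how far this conclusion can be improved for the unregularized variable.

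Suppose that $X$ and $Y$ are Hilbert spaces and $f$ is strongly monotone in $y$. It is easy to see that $\|y^\varepsilon-y^*\|^2=o(\varepsilon)$, and along sparse sequences of parameters nothing more is true. However, the error cannot stay near this bound for all $\varepsilon$. Given a positive nondecreasing function $r$, we show that

$$\|y^\varepsilon-y^*\|^2\ge\varepsilon\,r(\varepsilon)\quad\forall\varepsilon\in(0,1] \tag{3}$$

is possible exactly under the following conditions (Theorem 4.2). The space $X$, the problem, and the regularizer within its class may depend on $r$.

| Class of regularizers | Condition on $r$ as $\varepsilon\to0$ |
|---|---|
| potential | $\int_0^1 r(\varepsilon)\,d\varepsilon/\varepsilon<\infty$ |
| linear of angle $\alpha\in(0,\pi/2)$ | $\int_0^1 r(\varepsilon)^{\pi/(\pi-2\alpha)}\,d\varepsilon/\varepsilon<\infty$ |
| uniformly monotone of order $q\ge2$ | $r(\varepsilon)=O\big((\ln\ln\frac1\varepsilon)^{-q/(q-1)}\big)$ |
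| all those admitted in [1] | $r(\varepsilon)=o\big((\ln\ln\frac1\varepsilon)^{-1}\big)$ |

For instance, with a strongly monotone regularizer the slowest such rate for $\|y^\varepsilon-y^*\|$ has order $\sqrt\varepsilon/\ln\ln(1/\varepsilon)$. For potential regularizers we describe the whole set of trajectories (Theorem 4.1).

The closest earlier results known to us concern potential regularizers. The order $o(\sqrt\varepsilon)$ is classical for the residual of Tikhonov's method [3]. For proximal paths, the upper bound in the first row follows from De Giorgi's identity [4, Section 3.1], and we regard that bound as essentially known. The regularity of the path in the data space of a linear inverse problem is studied in [5]. A Tikhonov path can have infinite length [6], and recent rates for bilevel minimization under growth conditions are given in [7]. Our contribution is the last three rows and the converse theorems.

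Several tools are borrowed. Hilbert's matrix and a dyadic decomposition are used as in the logarithmic estimates for the triangular projection [8]. Lemma 2.3 applies the multiplier technique of numerical stability theory [9]. The points in Proposition 4.1 are modelled on the screw lines of [10], and Lemma 4.1 follows Rockafellar's construction of a convex potential [11].

## 2. Definitions and Preliminary Results

By a *modulus* we mean a continuous, increasing, unbounded function on $[0,\infty)$ that vanishes at $0$. We work under the hypotheses of [1, Theorem 3.2].

**(A1)** *$X$ and $Y$ are real reflexive Banach spaces, and $U\subseteq X\times Y$ is nonempty, closed and convex.*

**(A2)** *$f:U\times U\to\mathbb R$ vanishes on the diagonal, is continuous on segments in its first argument, and is convex and lower semicontinuous in its second.*

**(A3)** *EP(1) has a solution.*

**(A4)** *$f(u,v)+f(v,u)\le-\psi(\|y-y'\|)$ on $U\times U$, where $\psi(\tau)=\beta(\tau)\tau$ and $\beta$ is a modulus.*

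**(H1)** *$h:X\times X\to\mathbb R$ has the properties listed in (A2), and*

$$h(x,x')+h(x',x)\le-\theta(\|x-x'\|)\|x-x'\|,\qquad |h(x,x')|\le\sigma(\|x\|)\|x-x'\|,$$

*where $\theta$ is a modulus and $\sigma\ge0$ is nondecreasing and vanishes exactly at $0$.*

A *regularizer* is a bifunction satisfying (H1). For $T:X\to X^*$ set $h_T(x,x')=\langle Tx,x'-x\rangle$. This is a regularizer provided that $T$ is norm-to-weak continuous and bounded on bounded sets, $T0=0$, and

$$\theta_0(\tau)=\inf\{\langle Tx-Tx',x-x'\rangle/\|x-x'\|:\ \|x-x'\|\ge\tau\}$$

is positive for $\tau>0$ and unbounded. Indeed, take $\theta(\tau)=(1+\tau)^{-1}\int_0^\tau\theta_0$ and $\sigma(\tau)=\tau+\sup_{\|x\|\le\tau}\|Tx\|$.

A regularizer $h$ is called

(i) *potential*, if $h(x,x')\le H(x')-H(x)$ for some $H:X\to\mathbb R$, as happens when $h=h_T$ and $T$ is the gradient of a convex function;

(ii) *linear of angle $\alpha$*, if $h=h_T$ with $T$ linear and

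$$|\langle Tx,x'\rangle-\langle Tx',x\rangle|\le2\tan\alpha\,\langle Tx,x\rangle^{1/2}\langle Tx',x'\rangle^{1/2}$$

(such operators are known as angle-bounded; see [12]);

(iii) *of order $q\ge2$*, if one can take $\theta(\tau)=c\tau^{q-1}$ with $c>0$.

**Proposition 2.1.** [1, Theorem 3.2 and its proof] *Under* **(A1)**–**(A4)** *and* **(H1)**, *EP(2) has a unique solution $u^\varepsilon$ for each $\varepsilon>0$, and $u^\varepsilon$ converges strongly to a solution $(x^*,y^*)$ of EP(1) as $\varepsilon\to0$.*

We study the normalized error

$$\omega(\varepsilon)=\psi(\|y^\varepsilon-y^*\|)/\varepsilon,\qquad0<\varepsilon\le1.$$

**Lemma 2.1.** *Under* **(A1)**–**(A4)** *and* **(H1)**, *both $x^s$ and $\omega(s)$ are bounded on $(0,1]$, and $\omega(s)\to0$ as $s\to0$. There is a bounded family of subgradients $\xi^s$ of $h(x^s,\cdot)$ at $x^s$ such that, for $0<t<s\le1$ and $\tau=\|x^s-x^t\|$,*

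$$\langle\xi^t-\xi^s,x^t-x^s\rangle\ge\theta(\tau)\tau, \tag{4}$$

$$\psi(\|y^s-y^t\|)+t\,\theta(\tau)\tau\le(s-t)\langle\xi^s,x^t-x^s\rangle. \tag{5}$$

*Proof.* Add (1) with $v=u^s$ to (2) with $\varepsilon=s$, $v=u^*$. Writing $d=\|x^s-x^*\|$, we get

$$0\le\omega(s)\le h(x^s,x^*)\le[\sigma(\|x^*\|)-\theta(d)]\,d.$$

Together with Proposition 2.1, this gives the first assertions.

The point $u^s$ minimizes $f(u^s,\cdot)+sh(x^s,\cdot)$ over $U$. The second term is finite, convex and lower semicontinuous on a Banach space, hence continuous. The subdifferential sum rule yields a subgradient $\xi^s$ with

$$f(u^s,v)+s\langle\xi^s,x'-x^s\rangle\ge0\quad\forall v\in U.$$

By (H1), $\|\xi^s\|\le\sigma(\|x^s\|)$ and (4) holds. Adding the last inequality at $v=u^t$ to its counterpart with $s$ and $t$ interchanged gives $\psi(\|y^s-y^t\|)\le\langle s\xi^s-t\xi^t,x^t-x^s\rangle$. Now (4) implies (5). □

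The next two lemmas restrict finite sequences that obey such inequalities. For the first we need one more assumption.

**(A5)** *There is $\kappa$ such that every finite sequence $z_1,\dots,z_N$ in $X$ satisfies*

$$\sum_i\Big\|\sum_{j\ne i}\frac{z_j}{j-i}\Big\|^2\le\kappa^2\sum_j\|z_j\|^2.$$

In a Hilbert space this is Hilbert's inequality, with $\kappa=\pi$. It holds in every UMD space [13], in particular in $L_p$ for $1<p<\infty$.

**Lemma 2.2.** *Suppose* **(A5)** *holds. Let $x_1,\dots,x_{2^n}\in X$ have diameter at most $R$, let $\|\xi_i\|\le M$, and let*

$$\langle\xi_i+\xi_j,x_j-x_i\rangle\ge\eta+G(\|x_j-x_i\|^2)\quad\text{for }i<j,$$

*where $\eta>0$ and $G\ge0$ is convex and nondecreasing. Then*

$$n\le16\kappa M\int_0^R\frac{d\tau}{\eta+G(\tau^2)}.$$

*Proof.* For a dyadic block $I$ of indices with halves $I^-,I^+$, let $d_I^2$ be the mean of $\|x_i-x_j\|^2$ over $I^-\times I^+$. Let $\bar x^\pm$ be the mean of the $x_i$ over $I^\pm$, and put $z_i=x_i-\bar x^+$. By Jensen's inequality, the quadratic mean of $\|z_i\|$ over $I^-$ is at most $d_I$. Over $I^+$ it is at most $2d_I$, since $z_i=(x_i-\bar x^-)+(\bar x^--\bar x^+)$.

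Apply (A5) to the $z_i$ and to a constant sequence. With all indices in $I$, we obtain

$$\sum_{i<j}\frac{\langle\xi_i+\xi_j,x_j-x_i\rangle}{j-i}
=\sum_i\Big\langle\xi_i,\sum_{j\ne i}\frac{z_j}{j-i}\Big\rangle-\sum_i\langle\xi_i,z_i\rangle\sum_{j\ne i}\frac1{j-i}\le4\kappa M|I|d_I.$$

Group the pairs on the left according to the smallest dyadic block $J$ containing them. There are $|J|^2/4$ pairs in each group, and $j-i\le|J|$. So the left side is at least $\frac14\sum_{J\subseteq I,\,|J|\ge2}|J|(\eta+G(d_J^2))$.

Let $D_k^2$ be the mean of $d_I^2$ over the blocks of length $2^k$. Summing over these blocks and using Jensen's inequality again gives

$$S_k:=\frac1{16\kappa M}\sum_{l=1}^k\big(\eta+G(D_l^2)\big)\le D_k\le R.$$

Thus, with $S_0=0$, we have $16\kappa M(S_k-S_{k-1})\ge\eta+G(S_k^2)$. The integral in the statement therefore receives at least $1/(16\kappa M)$ from each of the $n$ intervals $[S_{k-1},S_k]$. □

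**Lemma 2.3.** *Let $h_T$ be linear of angle $\alpha\in(0,\pi/2)$, and put $\gamma=1-2\alpha/\pi$. Suppose a finite sequence $(x_i)$ satisfies $\langle Tx_i,x_i\rangle\le R$ and $A_{ij}:=\langle Tx_i,x_j-x_i\rangle\ge0$ for $i<j$. Then $\sum_iA_{i,i+1}^{1/\gamma}\le CR^{1/\gamma}$, where $C$ depends only on $\alpha$.*

*Proof.* Write $(1-\zeta)^\gamma=1-\sum_{m\ge1}k_m\zeta^m$. Then $\sum k_m=1$, and $k_m$ lies between two positive multiples of $m^{-1-\gamma}$. On the unit circle, $(1-\zeta)^\gamma$ takes values in the sector $|\arg|\le\pi\gamma/2$. The sesquilinear extension of $\langle T\cdot,\cdot\rangle$ takes its diagonal values in the sector $|\arg|\le\alpha$. Since $\alpha+\pi\gamma/2=\pi/2$, Parseval's identity gives

$$\sum_l\Big\langle Tz_l,\ z_l-\sum_{m\ge1}k_mz_{l+m}\Big\rangle\ge0$$

for every finitely supported sequence $(z_l)$. If it is supported in $\{1,\dots,N\}$ and $\langle Tz_l,z_l\rangle\le R$, it follows that

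$$\sum_{1\le l<l'\le N}k_{l'-l}\langle Tz_l,z_{l'}-z_l\rangle\le R\sum_{l=1}^N\sum_{m>N-l}k_m\le C_1RN^{1-\gamma}.$$

Form $(z_l)$ by listing, for each odd $i$ in turn, $m_i$ copies of $x_i$ and then $m_i$ copies of $x_{i+1}$. All terms on the left are nonnegative, and the pairs joining these two runs contribute at least $A_{i,i+1}\sum_{m\le m_i}mk_m$. Hence

$$\sum_{i\text{ odd}}A_{i,i+1}m_i^{1-\gamma}\le C_2R\Big(\sum_{i\text{ odd}}m_i\Big)^{1-\gamma}.$$

By homogeneity and continuity this holds for all real $m_i\ge0$. Take $m_i=A_{i,i+1}^{1/\gamma}$, and treat the even indices in the same way. □

## 3. Convergence Results

We measure the set of parameters with a large error on the logarithmic scale:

$$\Lambda(\eta)=\int_{\{\varepsilon\in(0,1]:\ \omega(\varepsilon)>\eta\}}\frac{d\varepsilon}\varepsilon.$$

Note that $\omega$ is continuous by (5).

**Theorem 3.1.** *Suppose* **(A1)**–**(A4)** *and* **(H1)** *hold, and $\beta(2\tau)/\beta(\tau)$ is bounded on $(0,\infty)$.*

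(i) *If $h$ is potential, then $\int_0^1\omega(\varepsilon)\,d\varepsilon/\varepsilon<\infty$.*

(ii) *If $h$ is linear of angle $\alpha\in(0,\pi/2)$, then $\int_0^1\omega(\varepsilon)^{\pi/(\pi-2\alpha)}\,d\varepsilon/\varepsilon<\infty$.*

(iii) *If* **(A5)** *holds and $h$ is of order $q$, then $\ln(1+\Lambda(\eta))=O(\eta^{-(q-1)/q})$ as $\eta\to0$.*

(iv) *If* **(A5)** *holds, then $\ln(1+\Lambda(\eta))=o(1/\eta)$ as $\eta\to0$.*

*Proof.* For $t<s$ put $w(s,t)=\psi(\|y^s-y^t\|)/(s-t)$. By (5),

$$0\le w(s,t)\le\langle\xi^s,x^t-x^s\rangle\le h(x^s,x^t). \tag{6}$$

The condition on $\beta$ gives $\psi(a+b)\le C_0(\psi(a)+\psi(b))$ with some $C_0\ge1$. Therefore

$$\omega(s)\le C_0w(s,t)+C_0(t/s)\,\omega(t). \tag{7}$$

*Parts (i) and (ii).* Let $p=1$ and $p=\pi/(\pi-2\alpha)$, respectively. The sums $\sum_iw(s_i,s_{i+1})^p$ over decreasing sequences in $(0,1]$ are uniformly bounded. In (i) this follows from (6) by telescoping, because $|H(x)-H(0)|\le\sigma(\|x\|)\|x\|$. In (ii) it follows from (6) and Lemma 2.3.

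Put $\lambda=1/(2C_0)$ and $g(s)=w(s,\lambda s)$. Then

$$\int_0^1g(s)^p\frac{ds}s=\int_\lambda^1\sum_{n\ge0}g(\lambda^ns)^p\frac{ds}s<\infty.$$

Since $\omega$ is bounded, iterating (7) gives $\omega(s)\le C_0\sum_n2^{-n}g(\lambda^ns)$. Minkowski's inequality yields both assertions.

*Parts (iii) and (iv).* We may assume $0<\eta<\sup\omega$. Put $\lambda=\eta/(2C_0\sup\omega)$ and $\eta'=\eta/(2C_0)$. Suppose the set $\{\omega>\eta\}$ meets at least $2^{n+1}$ of the intervals $(\lambda^{k+1},\lambda^k]$. Using every second one of these, choose points $s_1>\dots>s_{2^n}$ of this set with $s_{i+1}\le\lambda s_i$.

By (7), $w(s_i,s_j)\ge\eta'$ for $i<j$. By (4) and (6), the points $x_i=x^{s_i}$ and functionals $\xi_i=\xi^{s_i}$ satisfy

$$\langle\xi_i+\xi_j,x_j-x_i\rangle\ge\eta'+\theta(\|x_j-x_i\|)\|x_j-x_i\|.$$

Let $R$ and $M$ be positive bounds for the diameter of $\{x^s\}$ and for $\|\xi^s\|$. Lemma 2.2 bounds $n$. Each interval has logarithmic length $\ln(1/\lambda)$, so

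$$\ln(1+\Lambda(\eta))\le16\kappa M\int_0^R\frac{d\tau}{\eta'+G(\tau^2)}+O\Big(\ln\ln\frac1\eta\Big)$$

for any convex nondecreasing $G\ge0$ with $G(\tau^2)\le\theta(\tau)\tau$ on $[0,R]$.

In (iii) take $G(z)=cz^{q/2}$, which makes the integral $O(\eta^{1/q-1})$. In (iv) take $G(z)=R^{-2}\int_0^z\theta(\sqrt a)\sqrt a\,da$. This is positive for $z>0$, so the integral is $o(1/\eta)$ by dominated convergence. □

**Corollary 3.1.** *In case (iv), $\liminf_{\varepsilon\to0}\omega(\varepsilon)\ln\ln(1/\varepsilon)=0$. In case (iii), $\liminf_{\varepsilon\to0}\omega(\varepsilon)(\ln\ln(1/\varepsilon))^{q/(q-1)}<\infty$.*

*Proof.* If $\omega(\varepsilon)>c(\ln\ln(1/\varepsilon))^{-a}$ for all small $\varepsilon$, then $\Lambda(\eta)\ge\exp((c/\eta)^{1/a})-O(1)$. For $a=1$ this contradicts (iv) whatever $c>0$ is. For $a=q/(q-1)$ it contradicts (iii) when $c$ is large. □

## 4. Sharpness Results

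From now on $X$ and $Y$ are Hilbert spaces, $Y\ne\{0\}$ is fixed, and $\beta(\tau)=\tau$. The case $\beta(\tau)=\mu\tau$ reduces to this one on dividing $f$ and $h$ by $\mu$. Complex Hilbert spaces are regarded as real ones, and $\mathbf i$ is the imaginary unit.

A continuous curve $y:[0,1]\to Y$ is a *trajectory for $h$* if some problem satisfying (A1)–(A4) has $y^\varepsilon=y(\varepsilon)$ for all $\varepsilon\in(0,1]$. In that case $y^*=y(0)$. All our problems come from the next lemma.

**Lemma 4.1.** *Let $h_T$ be a regularizer and $y$ a continuous curve. Suppose there are bounded maps $x:(0,1]\to X$ and $F:(0,1]\to\mathbb R$ such that*

$$F(t)-F(s)+s\langle Tx(s),x(t)-x(s)\rangle\ge\tfrac12\|y(t)-y(s)\|^2\quad\forall s,t\in(0,1]. \tag{8}$$

*Then $y$ is a trajectory for $h_T$, and EP(1) can be taken to be the minimization of a continuous convex function on $X\times Y$.*

*Proof.* Put $U=X\times Y$ and

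$$\varphi(x',y')=\sup_s\big[F(s)-s\langle Tx(s),x'-x(s)\rangle+\tfrac12\|y'-y(s)\|^2\big].$$

Then $\varphi(x',y')-\frac12\|y'\|^2$ is convex and Lipschitz. Hence

$$f(u,v)=\varphi(v)-\varphi(u)-\tfrac12\|y'-y\|^2$$

satisfies (A2) and (A4), and the solutions of (1) are the minimizers of $\varphi$.

By (8), $\varphi(x(s),y(s))=F(s)$. The definition of $\varphi$ now shows that $(x(s),y(s))$ solves (2) with $\varepsilon=s$. Finally, $f(\cdot,v)$ is concave and continuous, so it is weakly upper semicontinuous. Every weak limit point of these solutions as $s\to0$ therefore solves (1), and (A3) holds. □

**Theorem 4.1.** *A curve $y$ is a trajectory for some potential regularizer if and only if it is absolutely continuous and $\int_0^1\|\dot y\|^2<\infty$. It is a trajectory for the classical regularizer $\langle x,x'-x\rangle$ if and only if, in addition, $t\|\dot y(t)\|^2$ is essentially bounded. In both cases $X=\mathbb R$ suffices.*

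*Proof.* For a potential regularizer, the proof of Theorem 3.1 shows that the sums $\sum\|y(s_i)-y(s_{i+1})\|^2/(s_i-s_{i+1})$ are uniformly bounded. By F. Riesz's criterion and continuity at $0$, the curve is absolutely continuous with $\dot y\in L_2$. For the classical regularizer, (5) also gives

$$\|y(s)-y(t)\|^2\le\max_\tau\,[(s-t)M\tau-t\tau^2]=M^2(s-t)^2/(4t).$$

Conversely, put $m(t)=\sup_{s\ne t}\|y(t)-y(s)\|/|t-s|$. Then $\|\dot y\|\le m$ almost everywhere, and $m\in L_2$ by the Hardy-Littlewood maximal theorem. Let $x(t)=b+\int_t^1(1+m^2)$. We choose $b$ and $T$ so that $p(t)=t\,Tx(t)$ has $\dot p\ge1$.

For the first assertion, take $b=1$ and define $Tx(t)=3-t$ for $t\in[0,1]$. Extend $T$ continuously to $\mathbb R$ with slope $2$. Then $T$ is strictly increasing, $T0=0$, and $h_T$ is a potential regularizer.

For the second assertion, $\|y(t)-y(s)\|\le C|\sqrt t-\sqrt s|$, so $t\,m(t)^2\le C^2$. Take $T$ to be the identity and $b=2+C^2$.

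With $F(t)=\int_0^tp\,(1+m^2)$, the left side of (8) equals

$$\int_s^t(p(a)-p(s))(1+m(a)^2)\,da\ge\Big|\int_s^t\|y(a)-y(s)\|\,\|\dot y(a)\|\,da\Big|\ge\tfrac12\|y(t)-y(s)\|^2.$$

Lemma 4.1 completes the proof. □

In particular, $\omega(\varepsilon)\to0$ cannot be replaced by a fixed rate valid for every $\varepsilon$. Given $r(\varepsilon)\to0$, choose $\varepsilon_k\le1/2$ with $\varepsilon_{k+1}\le\varepsilon_k/4$ and $\sum r(\varepsilon_k)<\infty$. Place a tent of height $\sqrt{\varepsilon_kr(\varepsilon_k)}$ on $[\varepsilon_k/2,2\varepsilon_k]$, with its peak at $\varepsilon_k$. The resulting curve is a trajectory for the classical regularizer, and $\omega(\varepsilon_k)=r(\varepsilon_k)$.

We turn to nonpotential regularizers. Fix a nondecreasing $r:(0,1]\to(0,\infty)$, and call $y$ an *$r$-curve* if

$$\|y(s)-y(t)\|\le\sqrt{r(s)}\,(\sqrt s-\sqrt t)\quad\text{for }0\le t<s\le1.$$

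For $i\ge0$ set $r_i=\max_{0\le l\le i}2^{l-i}r(e^{-l})$. Then

$$r_i/2\le r_{i+1}\le r_i,\qquad r(e^{-i})\le r_i\le\max\{2^{-i/2}r(1),\,r(e^{-i/2})\}. \tag{9}$$

The next lemma reduces the construction of trajectories to that of a sequence of points.

**Lemma 4.2.** *Let $h_T$ be a regularizer and $(x_i)_{i\ge0}$ a bounded sequence. Suppose $T$ agrees on the convex hull of the $x_i$ with a monotone linear map defined on their span. Suppose also that, for some $C\ge1$ and all $i<j$,*

$$r_i\le A_{ij}:=\langle Tx_i,x_j-x_i\rangle\le Cr_i,\qquad\langle Tx_{i+1}-Tx_i,x_{i+1}-x_i\rangle\le Cr_i. \tag{10}$$

*Then there is a positive multiple of $h_T$ for which every $r$-curve is a trajectory.*

*Proof.* Put $A_{ii}=0$ and $Q_{ij}=\langle Tx_{i+1}-Tx_i,x_{j+1}-x_j\rangle$. For $i<j$,

$$|Q_{ij}|=|A_{i+1,j+1}-A_{i+1,j}-A_{i,j+1}+A_{ij}|\le2Cr_i.$$

The matrix $(Q_{ij}+Q_{ji})$ is positive semidefinite, so $|Q_{ij}+Q_{ji}|\le2Cr_i$ as well. Hence $|Q_{ij}|\le4Cr_{\min(i,j)}$ for all $i,j$.

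Let $z(a)$, $a\ge0$, be the piecewise linear curve with $z(i)=x_i$, and let $\dot z$ be its right derivative. Put $\varrho(a)=r_{\lfloor a\rfloor}$ and $k(a,v)=\langle Tz(a),\dot z(v)\rangle$. Then

$$\varrho(v)\le k(v,v)\le2C\varrho(v),\qquad|k(a,v)-k(v,v)|\le4C\varrho(\min(a,v))\,|a-v|. \tag{11}$$

We claim also that

$$\langle Tz(a),z(b)-z(a)\rangle\ge\tfrac14\varrho(a)\min(b-a,1)\quad\text{for }a<b. \tag{12}$$

Write $a=i+\lambda$ and $b=j+\mu$ with $\lambda,\mu\in[0,1)$. If $j=i$, the left side equals $(b-a)k(a,a)$. If $j>i$, convexity of the quadratic form shows that it is at least the bilinear average of the $A_{ll'}$ with $l\in\{i,i+1\}$ and $l'\in\{j,j+1\}$. Each of these is at least $r_i/2$ unless $l=l'$. That exception requires $j=i+1$ and has weight $\lambda(1-\mu)\le1-(b-a)/2$. This proves (12).

Set $\delta=1/(32C)$, $L=512C^2$, and

$$\Phi(a,b)=\int_a^b\big[e^{-La}k(a,v)-e^{-Lv}k(v,v)\big]\,dv.$$

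With $m=\min(a,b)$ and $d=\min(|a-b|,1)$, we show that

$$\Phi(a,b)\ge c\,\varrho(m)e^{-Lm}d^2 \tag{13}$$

for some $c>0$ depending only on $C$. There are three cases.

*Case 1.* Let $b<a$. We use (11), the inequality $e^{-Lv}-e^{-La}\ge L(a-v)e^{-La}$, and $L\ge8C$ to get

$$\Phi(a,b)\ge\tfrac12\int_b^a\varrho(v)(e^{-Lv}-e^{-La})\,dv.$$

On $[b,b+d]$ the integrand is at least $\frac12\varrho(b)Le^{-L(b+1)}(b+d-v)$, which gives (13).

*Case 2.* Let $a<b\le a+\delta$. By concavity, $1-e^{-Lv}\ge16Cv$ on $[0,\delta]$. So (11) gives

$$e^{La}\Phi(a,b)\ge\varrho(a)\int_0^d\big[\tfrac12(1-e^{-Lv})-4Cv\big]\,dv\ge2C\varrho(a)d^2.$$

*Case 3.* Let $b>a+\delta$. By (11) and (12),

$$e^{La}\Phi(a,b)\ge\varrho(a)(\delta/4-2C/L)=\varrho(a)\delta/8.$$

Now define $x(e^{-La})=z(a)$ and $F(e^{-La})=\int_a^\infty e^{-Lv}k(v,v)\,dv$. For $s=e^{-La}$ and $t=e^{-Lb}$, the left side of (8) is $\Phi(a,b)$. By (9), an $r$-curve satisfies $\|y(s)-y(t)\|^2\le L^2\varrho(m)e^{-Lm}d^2$. Thus (8) holds once $T$ and $F$ are multiplied by $L^2/c$. □

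**Proposition 4.1.** *Let $\alpha\in(0,\pi/2)$, $\gamma=1-2\alpha/\pi$, and $\sum r_i^{1/\gamma}<\infty$. Then the hypotheses of Lemma 4.2 are met by a positive multiple of the operator $Tx=e^{\mathbf i\alpha}x$ on a complex Hilbert space. The regularizer $h_T$ is linear of angle $\alpha$.*

*Proof.* The last assertion is immediate from the definition. Let $X$ be the complex space $L_2(\nu)$, where $d\nu=\gamma\,\Gamma(1-\gamma)^{-1}v^{-1-\gamma}dv$ on $(0,\infty)$. For $\operatorname{Re}z>0$ put $g_z(v)=1-e^{-zv}$. Since $\int g_z\,d\nu=z^\gamma$, we have

$$\int g_z\overline{g_w}\,d\nu=z^\gamma+\bar w^\gamma-(z+\bar w)^\gamma. \tag{14}$$

Let $P(\zeta)=\operatorname{Re}(e^{\mathbf i\alpha}\zeta^\gamma)$. For $\zeta=a+\mathbf ib$ with $a,b>0$, the relation $\alpha+\pi\gamma/2=\pi/2$ gives

$$0\le P(\zeta)=|\zeta|^\gamma\sin(\gamma\arctan(a/b))\le a|\zeta|^{\gamma-1}\le ab^{\gamma-1}. \tag{15}$$

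Choose $N$ with $6N^{\gamma-1}\le\cos\alpha$, and set

$$a_i=r_i^{1/\gamma},\qquad b_i=N\Big(a_0+\sum_{l<i}a_l\Big),\qquad z_i=a_i-\mathbf ib_i,\qquad x_i=g_{z_i}.$$

The $z_i$ are bounded, hence so are the $x_i$. For $i<j$, (14) gives

$$A_{ij}=2^\gamma r_i\cos\alpha+P(\bar z_j)-P(\bar z_i)-P(z_i+\bar z_j).$$

Since $b_i\ge Na_i$ and $b_j-b_i\ge Na_i$, (15) bounds the three values of $P$ by $N^{\gamma-1}r_j$, $N^{\gamma-1}r_i$ and $2N^{\gamma-1}r_i$. Hence $\frac12r_i\cos\alpha\le A_{ij}\le3r_i$. Also by (14),

$$\|x_{i+1}-x_i\|^2\le2|z_i+\bar z_{i+1}|^\gamma\le2(N+2)^\gamma r_i.$$

So (10) holds for $2T/\cos\alpha$. □

**Proposition 4.2.** *If $r_i\ln i\to0$, the hypotheses of Lemma 4.2 are met by some regularizer $h_T$ on $\ell_2$. If $r_i=O((\ln i)^{-q/(q-1)})$ with $q\ge2$, it can be chosen of order $q$.*

*Proof.* We first define the points. For $k\ge0$ put

$$\eta_k=2^{-k}r_0,\qquad I_k=\{i:\ \eta_k/4<r_i\le\eta_k\},\qquad n_k=\lceil\log_2|I_k|\rceil.$$

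Each $I_k$ is finite and has at least two elements by (9). Each $i$ lies in at most two of these sets, and $\sum_{k:\,i\in I_k}\eta_k\le6r_i$.

Apply the hypothesis at $i=\max I_k$. In the first case it gives $\eta_kn_k\to0$, and we put $q=2$ and $\rho_k=\max(\eta_kn_k,\sqrt{\eta_k})$. In the second case it gives $\eta_kn_k\le C_1\eta_k^{1/q}$, and we put $\rho_k=C_1\eta_k^{1/q}$. In both cases $\eta_kn_k\le\rho_k\to0$, and the numbers $d_k=\eta_k/\rho_k^2$ are bounded.

Label the elements of $I_k$, in increasing order, by binary words of length $n_k$. Let $H_k$ be the complex Euclidean space with one coordinate for each word $w$ of length less than $n_k$. For $i\in I_k$, define $v_i^k\in H_k$ as follows. Its $w$-coordinate is $1$ if the label of $i$ begins with $w0$, is $\mathbf i$ if the label begins with $w1$, and is $0$ otherwise. For $i\notin I_k$ put $v_i^k=0$. For $i<j$ in $I_k$, the real inner products satisfy

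$$\|v_i^k\|^2=n_k,\qquad0\le\langle v_i^k,v_j^k\rangle\le n_k,\qquad\langle\mathbf iv_i^k,v_j^k\rangle=1.$$

Let $X$ be the Hilbert sum $\mathbb R\oplus H_0\oplus H_1\oplus\cdots$, and put

$$x_i=\big(t_i,\ (\sqrt{\rho_k\eta_k}\,v_i^k)_{k\ge0}\big),\qquad t_i=13+r_0-r_i.$$

The $H_k$-component of $x_i$ has norm at most $\rho_k$.

Next we define the operator. Let $D$ and $W$ act as the identity on $\mathbb R$, and on $H_k$ as multiplication by $d_k$ and by $d_k+13\mathbf i/\rho_k$, respectively. The operator $W$ is unbounded, but all the $Wx_i$ lie in some closed ball $B$ centred at $0$. Its inverse $W^{-1}$ is bounded and strictly monotone. So for each $x\in X$ the variational inequality

$$\xi\in B,\qquad\langle W^{-1}\xi-x,\zeta-\xi\rangle\ge0\quad\forall\zeta\in B$$

has a unique solution $\xi=T_0x$ [2]. Clearly $T_00=0$, and $T_0=W$ on the convex hull of the $x_i$. With $\xi'=T_0x'$ we have

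$$\langle\xi-\xi',x-x'\rangle\ge\langle W^{-1}(\xi-\xi'),\xi-\xi'\rangle.$$

Thus $T_0$ is monotone. It is also norm-to-weak continuous, because the quadratic form on the right is weakly lower semicontinuous and vanishes only at $0$.

Let $K$ be the closed convex hull of $0$ and the $x_i$. Let $n(x)=x-P_Kx$, where $P_K$ is the metric projection, and define

$$Tx=T_0x+Dx+\|n(x)\|^{q-2}n(x).$$

This operator is norm-to-weak continuous, bounded on bounded sets, and vanishes at $0$. It equals $W+D$ on the convex hull of the $x_i$.

We check uniform monotonicity. Let $\tau=\|x-x'\|>0$. Since $n(x)$ is normal to $K$ at $P_Kx$,

$$\langle Tx-Tx',x-x'\rangle\ge\langle D(x-x'),x-x'\rangle+2^{2-q}\|n(x)-n(x')\|^q.$$

If $\|n(x)-n(x')\|\ge\tau/4$, the right side is at least a fixed positive multiple of $\tau^q$. This always happens when $\tau\ge2\operatorname{diam}K$.

Otherwise, let $\Pi$ be the orthogonal projection onto the sum of those $H_k$ with $\rho_k\le\tau/12$. On $K$ we have $\|\Pi\,\cdot\|\le\sqrt2\,\tau/12$. Hence $\|\Pi(x-x')\|\le\tau/2$, and

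$$\langle D(x-x'),x-x'\rangle\ge\tfrac34\tau^2\min\big(\{1\}\cup\{d_k:\ \rho_k>\tau/12\}\big).$$

The minimum is over a finite set and is nondecreasing in $\tau$. So $\theta_0$ is positive and unbounded, and $h_T$ is a regularizer. In the second case $d_k=C_1^{-q}\rho_k^{q-2}$, so the last bound is at least $c\tau^q$ for $\tau\le2\operatorname{diam}K$. Then $h_T$ is of order $q$.

It remains to verify (10). For $i<j$,

$$A_{ij}=2t_i(r_i-r_j)+13\sum_{k:\,i,j\in I_k}\eta_k+2\sum_{k:\,i\in I_k}d_k\rho_k\eta_k\langle v_i^k,v_j^k-v_i^k\rangle.$$

The third term lies in $[-12r_i,0]$. The first two are nonnegative and $O(r_i)$. Choose $k$ with $\eta_k/2<r_i\le\eta_k$. If $j\in I_k$, the second term is at least $13r_i$. If not, then $r_j<r_i/2$ and the first term is at least $13r_i$. Thus $r_i\le A_{ij}\le Cr_i$. Finally,

$$\langle Tx_{i+1}-Tx_i,x_{i+1}-x_i\rangle=2\langle D(x_{i+1}-x_i),x_{i+1}-x_i\rangle\le(2r_0+24)r_i.\qquad\square$$

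We can now combine the upper and lower bounds.

**Theorem 4.2.** *Let $Y\ne\{0\}$ be a Hilbert space, $\beta(\tau)=\tau$, and $r:(0,1]\to(0,\infty)$ nondecreasing. Let $\mathcal H$ be one of the four classes in the table of Section 1, taken over all Hilbert spaces $X$. The following are equivalent.*

(a) *Inequality (3) holds for some $h\in\mathcal H$ and some problem satisfying* **(A1)**–**(A4)**.

(b) *There is $h\in\mathcal H$ for which every $r$-curve is a trajectory.*

(c) *$r$ satisfies the condition listed for $\mathcal H$ in the table.*

*When these hold, the problems in (a) and (b) can be chosen to be unconstrained convex minimization problems.*

*Proof.* Suppose (a) holds, so that $r\le\omega$ and $r(\varepsilon)\to0$. For the first two classes, (c) follows from Theorem 3.1 (i) and (ii). For the other two it follows from (iii) and (iv), since monotonicity of $r$ gives $\Lambda(r(\varepsilon)/2)\ge\ln(1/\varepsilon)$.

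Suppose (c) holds. An $r$-curve is absolutely continuous with $\|\dot y(t)\|^2\le r(t)/(4t)$ almost everywhere. For the potential class, Theorem 4.1 therefore gives (b) with the classical regularizer. For the other classes, (9) turns (c) into the hypothesis of Proposition 4.1 or 4.2, and Lemma 4.2 gives (b).

For the remaining implications, fix a unit vector $y_0\in Y$ and put

$$y_r(s)=y_0\int_0^s\frac{\sqrt{r(t)}}{2\sqrt t}\,dt.$$

This is an $r$-curve, and $\|y_r(s)\|^2\ge s\,r(s/4)/4$. So (b) for $r$ implies (a), and hence (c), for the function $r(s/4)/4$. Condition (c) is unaffected by multiplying $r$ or its argument by a constant. Therefore (b) implies (c).

Likewise, (c) implies (b) for $\tilde r(s)=4r(\min(4s,1))$, and the trajectory $y_{\tilde r}$ satisfies (3). All the problems used come from Lemma 4.1. □

The iterated logarithm is an infinite-dimensional effect. If $X=\mathbb R^n$, the points $x_i$ in the proof of Theorem 3.1 are $\eta'/M$-separated by (6), so $\Lambda(\eta)=O(\eta^{-n}\ln(1/\eta))$. We have not determined the sharp exponent for a given $n\ge2$. For nonpotential regularizers, Theorem 4.2 identifies the monotone rates that can occur, but a description of all individual trajectories, as in Theorem 4.1, remains open.
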